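# TRACK-FW: DISTRIBUTED SPARSE OPTIMIZATION AT THE COMMUNICATION COST OF ONE FRANK-WOLFE STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many bits a network needs to minimize a smooth convex average of private losses over a high-dimensional $\ell_1$-ball. Accelerated gradient methods pay the dimension $n$ at every iteration, which totals $\tilde O(n/\sqrt\varepsilon)$ bits per link at accuracy $\varepsilon$. We show that $\tilde O(n+1/\varepsilon)$ bits suffice on every connected network, with no similarity between the losses. If the local gradients are bounded in $\ell_q$, then $n$ can be replaced by $\min\{n,\varepsilon^{-q}\}$, and an analogous bound holds for every symmetric norm. For $\varepsilon\ge1/n$ these results match a lower bound that already holds for linear losses. The whole optimization therefore costs as much as a single Frank-Wolfe step. The same technique separates the dimension from the condition number when the solution is sparse, and solves distributed zero-sum games with $\tilde O(n+\varepsilon^{-4})$ bits.

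***Index Terms*—** communication complexity, sparse optimization, Frank-Wolfe algorithm, decentralized algorithm, zero-sum games

## 1. INTRODUCTION

Suppose that $T$ agents, placed at the nodes of a connected graph, wish to solve

$$\min_{\theta\in\mathcal C}\ F(\theta):=\frac1T\sum_{s=1}^Tf_s(\theta),\qquad \mathcal C:=\{\theta\in\mathbb R^n:\|\theta\|_1\le r\}, \tag{1}$$

where only agent $s$ knows $f_s$. The standard example is the LASSO with its observations divided arbitrarily among the agents. In this section we treat $r$, the smoothness constant and the gradient bound as constants.

Lafond, Wai and Moulines [1] proposed to save communication by applying the Frank-Wolfe (FW) algorithm [2], whose update is described by one coordinate and one sign. The expensive part is finding that coordinate, since large entries of the local gradients may cancel in the average. They analyzed a random selection of $p$ coordinates, and their error bound carries a factor $n/p$. They left open the use of each agent's *extremal* coordinates, as well as other constraint sets.

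Behind these schemes lies the question of how much communication (1) actually requires. With gradients bounded in $\ell_\infty$, one FW step contains set disjointness and needs $\Omega(n)$ bits. Gradient methods need $\tilde\Theta(1/\sqrt\varepsilon)$ iterations in high dimension [3, 4]. It is natural to expect that the two costs multiply.

We prove that the dimension has to be paid only polylogarithmically many times. The following bounds count all bits sent over a link during the run.

- Problem (1) can be solved to accuracy $\varepsilon$ with $\tilde O(n+1/\varepsilon)$ bits. On any polytope with $M$ vertices, the bound is $\tilde O(M+1/\varepsilon)$ (Theorem 1).
- With a form of extremal coordinate selection, $n$ is replaced by the largest number of entries of a local gradient that can have magnitude of order $\varepsilon$ (Theorem 2). This is optimal for $\varepsilon\ge 1/n$ (Theorem 4).
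- If the solution is $k$-sparse and the condition number is $L/\mu$, then $\tilde O(n+k^2L/\mu)$ bits suffice, with polylogarithmic dependence on $1/\varepsilon$ (Corollary 1).
- Smooth convex-concave problems, including $n\times n$ zero-sum games, need only $\tilde O(n+\varepsilon^{-4})$ bits (Theorem 3 and Corollary 2).

Our algorithm does not look for the best vertex. It samples a vertex, from either the uniform distribution or exponential weights on the cumulative FW gaps, and takes a short step toward it. A positive gap at the sampled vertex decreases the objective. It follows that a typical vertex collects only $\tilde O(1)$ positive gap during the entire run. The cumulative gaps are thus almost monotone, and an almost monotone counter can be tracked with polylogarithmically many updates.

### 1.1. Relation to Prior Work

The bit complexity of convex optimization goes back to [5]. For (1) with a bounded number of agents and $\ell_\infty$-bounded gradients, the best earlier bound that we know in high dimension is $\tilde O(n/\sqrt\varepsilon)$, from acceleration [3]. Variance reduction [6] gives an average of $\tilde O(n+n/\sqrt{T\varepsilon})$ per agent, which is nearly linear only for $T\gtrsim1/\varepsilon$. For matrix games, the $\tilde O(\varepsilon^{-2/3})$ matrix-vector products of [7] correspond to $\tilde O(n\varepsilon^{-2/3})$ transmitted numbers.

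The approach of [1] was developed further in [8]. The distributed FW method of [9] splits the *columns* of the data, so that each gradient entry is available at one agent. The dimension-free results of [10] use $\ell_q$-bounded gradients but assume identically distributed data. That paper also shows that $q=\infty$ forces communication linear in $n$ in its model. The method of [11] uses $\tilde O(\sqrt{nL_2/\varepsilon})$ directional derivatives. It treats unconstrained problems, and its Euclidean smoothness constant $L_2$ can be $n$ times ours.

Several ingredients are borrowed. Reweighting aggressively when violations are rare is Clarkson's idea [12]. Steps proportional to the positive gap appear in [13], and FW with subsampled vertices in [14]. Proposition 1 is a standard combination of sign sketches [15] and dyadic search [16]. Proposition 2 uses precision sampling [17], and the low cost of tracking nearly monotone streams is studied in [18]. The closest amortization that we know is the maintenance of slacks through heavy-hitter sketches in interior point methods for linear programs [19]. Proposition 5 is a stability argument in the style of [20]. What is new is that a sampled FW method makes its own gap sequence nearly monotone, for every smooth convex objective.

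## 2. TRACKING THE FRANK-WOLFE GAPS

This section fixes the model and builds the routine used by all of our algorithms. The losses are differentiable, and the parameters below are known to all agents.

**Assumption 1** *$F$ is convex on $\mathcal C$, and $\|\nabla F(\theta)-\nabla F(\theta')\|_\infty\le L\|\theta-\theta'\|_1$ for $\theta,\theta'\in\mathcal C$.*

**Assumption 2** *$\nabla f_s(\theta)\in\mathcal G$ for all $s$ and $\theta\in\mathcal C$, where $\mathcal G$ is compact, convex, and invariant under permutations and sign changes of the coordinates.*

The individual $f_s$ need not be convex. Put $B:=\max_{g\in\mathcal G}\|g\|_\infty$ and

$$\Lambda:=2Br+4Lr^2,\qquad \kappa:=\Lambda/\varepsilon,\qquad N(\tau):=\max\{0\le j\le n:\tau(e_1+\dots+e_j)\in\mathcal G\}. \tag{2}$$

For the $\ell_q$-ball, $N(\tau)=\min\{n,\lfloor(B/\tau)^q\rfloor\}$. For the cube, $N(\tau)=n$ whenever $\tau\le B$. We assume $\kappa\ge1$. An *$\varepsilon$-solution* is a feasible point whose value is within $\varepsilon$ of the minimum $F^\star$. We write $x^+:=\max\{x,0\}$, and $\tilde O(X)$ hides a fixed power of $\log(2XnT\kappa)$.

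The agents compute locally with real numbers, use private coins, and exchange bit strings. The *cost* of a protocol is the largest number of bits sent over any one edge.

Fix a rooted spanning tree. A quantity is *shared* if it is the average of $T$ shares, one known to each agent. To *probe* a shared scalar, the agents round their shares, add them along the tree and broadcast the result. All normalized shares and inverse accuracies below are polynomially bounded, so a probe costs $\tilde O(1)$. A broadcast of $\tilde O(1)$ bits from the root also counts as a probe.

**Proposition 1** *Let $x\in\mathbb R^M$ be shared and let $\delta$ be inverse polynomial. The agents can find a set that contains $\{i:|x_i|\ge1\}$ with probability at least $1-\delta$. Its expected size and the expected number of probes are $\tilde O(1+\sum_i\min\{1,x_i^2\})$.*

Here and in the rest of this section, $\tilde O$ also hides logarithms of $M$ and of the number of rounds $K$.

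*Proof.* Place the coordinates at the leaves of a balanced binary tree. To test a node with leaf set $I$, perform $m$ independent trials. In each trial the root agent broadcasts the $O(\log M)$-bit seed of four-wise independent signs $\sigma_i$, and $X=\sum_{i\in I}\sigma_ix_i$ is probed to within $1/8$. The node passes if some answer has magnitude at least $3/8$. Starting at the top, test both children of each passing node, and return the passing leaves.

Let $b=\sum_{i\in I}x_i^2$, so that $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. If $b\ge1$, the Paley-Zygmund inequality gives $\mathbb P(|X|\ge1/2)\ge3/16$. With $m=O(\log(M/\delta))$, all such nodes pass with probability at least $1-\delta$.

Conversely, passing requires $|X|\ge1/4$ in some trial. This has probability at most $\min\{1,16mb\}\le16m\sum_{i\in I}\min\{1,x_i^2\}$. Summing over the nodes of the $O(\log M)$ levels proves the bound. **Q.E.D.**

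### 2.1. Lazy Counters

Consider $M$ counters with $U_1=0$ and $U_{t+1}=U_t+v_t$ for $t=1,\dots,K$. The increment $v_t\in[-1,1]^M$ is shared and may depend on the past. Each agent accumulates its own shares, so $U_t$ is shared too. The agents keep a common estimate $\hat U_t$, with $\hat U_1=0$. Its allowed error is measured by

$$\rho(x):=\max\{1,-x\},$$

so very negative counters are tracked only coarsely. Let $\lambda:=4+4\ln(2MK^2/\delta)$.

**Counter update at round $t$:**

1. The root broadcasts $\xi_t$, uniform on $\{1/K,2/K,\dots,1\}$.
2. Apply Proposition 1, with failure probability $\delta/(2K)$, to the vector with entries $\lambda v_t(a)/(\xi_t\rho(\hat U_t(a)))$.
3. *Refresh* each returned counter $a$ by probing $U_{t+1}(a)$ to within $1/4$. Leave the other estimates unchanged.

**Proposition 2** *Given the past and $v_t$, the expected number of probes and refreshes in round $t$ is $\tilde O\big(1+\sum_a|v_t(a)|/\rho(\hat U_t(a))\big)$. With probability at least $1-\delta$,*

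$$|U_t(a)-\hat U_t(a)|\le\tfrac12\rho(\hat U_t(a))\quad\text{for all }a\text{ and }t\le K+1. \tag{3}$$

*Proof.* The first claim follows from Proposition 1 and

$$\mathbb E\min\{1,y^2/\xi_t^2\}\le\int_0^1\min\{1,y^2/\xi^2\}\,d\xi\le2|y|.$$

For the second, all searches succeed with probability at least $1-\delta/2$. Fix $a$ and put $y_t=\lambda|v_t(a)|/\rho(\hat U_t(a))$. Suppose that the searches succeed and (3) fails for $a$. Let $I$ be the interval of rounds since its last refresh, or since the start. On $I$ the estimate is constant, $\xi_t>y_t$, and the counter moves by more than $\rho/2-1/4\ge\rho/4$. Thus $\sum_{t\in I}y_t>\lambda/4$.

Conditionally on the past and $v_t$, we have $\mathbb P(\xi_t>y_t)\le e^{1/K-y_t}$. For each fixed interval $I$, it follows that

$$\mathbb E\prod_{t\in I}\mathbf 1\{\xi_t>y_t\}\,e^{y_t-1/K}\le1.$$

By Markov's inequality, the event above has probability at most $e^{1-\lambda/4}$ for each pair $(a,I)$. There are at most $MK^2$ pairs, so the total is at most $\delta/2$. **Q.E.D.**

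From now on we analyze the *ideal run*, in which any counter about to violate (3) is refreshed for free. The cost bound of Proposition 2 still applies, and (3) always holds. We choose $\delta$ so that, over all uses of the counters, the real and ideal runs agree with probability at least $19/20$.

It then suffices to show that the ideal run has expected error at most $\varepsilon/6$ and expected cost at most some $Q$. Indeed, stop the real protocol when its cost reaches $20Q$. It reaches accuracy $\varepsilon$ with probability at least $1-\frac16-\frac1{20}-\frac1{20}>\frac23$.

### 2.2. The Sampling Distribution

Let the counters be indexed by a set $\mathcal A$ of $M$ *atoms*. Let $\mathcal S_1\subseteq\dots\subseteq\mathcal S_K\subseteq\mathcal A$ be nonempty sets of *active* atoms, with $\mathcal S_t$ known at the start of round $t$. Given a shared vector $u_t\in[-1,1]^{\mathcal A}$ of gaps, we use the increments $v_t(a)=u_t(a)\mathbf 1\{a\in\mathcal S_t\}$. Define

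$$\pi_t(a):=\frac12\,\frac{2^{\hat U_t(a)^+}}{\sum_{a'}2^{\hat U_t(a')^+}}+\frac12\,\frac{\mathbf 1\{a\in\mathcal S_t\}}{|\mathcal S_t|},\qquad \beta_t:=\sum_a\pi_t(a)\,u_t(a)^+. \tag{4}$$

The next result is the main tool. The quantities $\beta_t$ involve only positive gaps, yet they control both the convergence and the communication.

**Proposition 3** *In the ideal run,*

$$\max_aU_{K+1}(a)\le\log_2M+6\sum_t\beta_t, \tag{5}$$

*and the expected number of probes is*

$$\tilde O\Big(K+\mathbb E|\mathcal S_K|+\mathbb E\sum_t|\mathcal S_t|\beta_t\Big). \tag{6}$$

*Proof.* By (3), $|U_t(a)^+-\hat U_t(a)^+|\le1/2$. This is immediate if $\hat U_t(a)\ge-1$, and otherwise both positive parts vanish. With $Z_t=\sum_a2^{U_t(a)^+}$, we therefore have $2^{U_t(a)^+}/Z_t\le4\pi_t(a)$. Since $2^x\le1+x$ on $[0,1]$,

$$Z_{t+1}\le\sum_a2^{U_t(a)^+}\big(1+u_t(a)^+\big)\le Z_t(1+4\beta_t).$$

As $Z_1=M$ and $4/\ln2<6$, this proves (5).

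For the cost, let $\psi(x)=\int_0^xdy/\rho(y)$. Fix $a$ and write $d_t=\psi(U_{t+1}(a))-\psi(U_t(a))$. The function $\rho$ is 1-Lipschitz, so (3) gives $\rho\le3\rho(\hat U_t(a))$ between $U_t(a)$ and $U_{t+1}(a)$. Hence $|v_t(a)|/\rho(\hat U_t(a))\le3|d_t|$.

We also have $|d_t|=2d_t^+-d_t$, $\ d_t^+\le v_t(a)^+$, and $\sum_td_t\ge\psi(-K)=-1-\ln K$. Consequently,

$$\sum_t\frac{|v_t(a)|}{\rho(\hat U_t(a))}\le6\sum_tv_t(a)^++3(1+\ln K).$$

Sum this over $a\in\mathcal S_K$, use $\sum_av_t(a)^+\le2|\mathcal S_t|\beta_t$, and apply Proposition 2. **Q.E.D.**

## 3. THE TRACK-FW ALGORITHM

We first minimize a convex $F$ over any known polytope $\mathcal P=\operatorname{conv}\mathcal A$ with $|\mathcal A|=M$. Let $\Lambda$ be any number such that the normalized gap $u(\theta,a):=\langle\nabla F(\theta),\theta-a\rangle/\Lambda$ satisfies

$$|u(\theta,a)|\le1,\qquad F(\theta+\gamma(a-\theta))\le F(\theta)-\gamma\Lambda u(\theta,a)+\tfrac12\gamma^2\Lambda \tag{7}$$

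for all $\theta\in\mathcal P$, $a\in\mathcal A$ and $\gamma\in[0,1]$. Again let $\kappa=\Lambda/\varepsilon$. We assume that the shares $\langle\nabla f_s(\theta),\theta-a\rangle/\Lambda$ are polynomially bounded. For (1), these conditions hold with $\mathcal A=\{\pm re_i\}$ and the $\Lambda$ of (2).

The algorithm starts at any known feasible point and runs epochs $j=0,\dots,J-1$, where $J=\lceil\log_2(6\kappa)\rceil$. Epoch $j$ has $K=2^{j+10}c_M$ rounds, where $c_M=\lceil\log_2M\rceil+9$. It begins with fresh counters and with the last iterate of the previous epoch. For now, all atoms are active.

**Track-FW Algorithm (round $t$):**

1. The root draws $a_t\sim\pi_t$ and broadcasts it. Write $u_t:=u(\theta_t,\cdot)$.
2. Probe $u_t(a_t)$ to within $1/(2K)$, subtract $1/(2K)$, and let $\gamma_t$ be the positive part of the result.
3. Update the counters with $u_t$, and set $\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_ta_t$.

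**Theorem 1** *Under (7), Track-FW gives all agents a common $\varepsilon$-solution with probability at least $2/3$, at cost $\tilde O(M+\kappa)$. In particular, under Assumptions 1 and 2, problem (1) can be solved at cost $\tilde O(n+\kappa)$.*

*Proof.* For later use, we rely on only two properties of each epoch. The first is that

$$\max_a\sum_tu_t(a)\le\log_2(2M)+8\sum_t\beta_t+K\eta,\qquad\eta:=\frac1{24\kappa}. \tag{8}$$

The second is that $\mathbb E|\mathcal S_K|\le\bar M$ conditionally on the earlier epochs. When all atoms are active, (8) follows from (5), and $\bar M=M$.

Let $h_t=(F(\theta_t)-F^\star)/\Lambda$. Step 2 ensures $u_t(a_t)^+-1/K\le\gamma_t\le u_t(a_t)^+$. Thus (7) gives $h_{t+1}\le h_t-\gamma_t^2/2$, and $\sum_t\gamma_t^2\le2h_1$. By the Cauchy-Schwarz inequality, every run satisfies

$$\sum_tu_t(a_t)^+\le1+\sqrt{2Kh_1}. \tag{9}$$

The conditional mean of $u_t(a_t)^+$ given the past is $\beta_t$.

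An optimal point is a convex combination of atoms, so convexity gives $Kh_{K+1}\le\sum_th_t\le\max_a\sum_tu_t(a)$. Combining this with (8), (9) and Jensen's inequality,

$$\mathbb Eh_{K+1}\le\frac{c_M}K+\eta+8\sqrt{\frac{2\,\mathbb Eh_1}{K}}. \tag{10}$$

We claim that $\mathbb Eh_1\le2^{-j}$ in epoch $j$. For $j=0$ this follows from $|u|\le1$. If it holds for some $j<J$, the three terms of (10) are at most $2^{-j}/1024$, $2^{-j}/4$ and $2^{-j}/8$. The middle bound uses $2^j<6\kappa$. Their sum is below $2^{-j-1}$, which proves the claim. The final expected error is at most $\Lambda2^{-J}\le\varepsilon/6$.

For the cost, (9) and the claim give

$$\mathbb E\sum_t|\mathcal S_t|\beta_t=\mathbb E\sum_t|\mathcal S_t|u_t(a_t)^+\le\mathbb E\Big[|\mathcal S_K|\big(1+\sqrt{2Kh_1}\big)\Big]\le\bar M\big(1+\sqrt{2^{11}c_M}\big).$$

By (6), an epoch uses $\tilde O(\bar M+K)$ probes in expectation. There are $J$ epochs, each with $K=\tilde O(\kappa)$. **Q.E.D.**

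On the $\ell_1$-ball each round adds at most one coordinate to the support. Started at zero, the algorithm therefore returns an $\tilde O(\kappa)$-sparse point.

### 3.1. Extremal Coordinate Selection

We now remove the dependence on $n$ whenever $\mathcal G$ permits it. Set $\tau:=\varepsilon/(24r)$, so that $r\tau/\Lambda=\eta$, and let $N:=N(\tau)$. If $N=n$, we keep all atoms active. Suppose that $N<n$, and let $g^{>\tau}$ denote $g$ with its entries of magnitude at most $\tau$ set to zero.

**Fact 1** *Every $g\in\mathcal G$ satisfies $\|g^{>\tau}\|_1<\tau(N+1)$.*

*Proof.* By convexity and sign symmetry, $\mathcal G$ is closed under decreasing the magnitudes of entries. So the entrywise absolute value of $g^{>\tau}$ lies in $\mathcal G$ and has at most $N$ nonzero entries. Average it over all permutations of $N+1$ coordinates containing its support. The result lies in $\mathcal G$ and has $N+1$ equal entries, which must be smaller than $\tau$. **Q.E.D.**

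Let $g_{s,t}\in\mathcal G$ be the local gradients at round $t$, and let $g_t$ be their average. The extremal coordinates define the shared vector

$$z_t:=\frac r{\Lambda T}\sum_sg_{s,t}^{>\tau}.$$

At the start of an epoch only coordinate 1 is active. A second bank of $n$ lazy counters receives the increments $z_t(i)\mathbf 1\{i\text{ is inactive}\}$. A coordinate becomes active in the round after its counter in this bank is first refreshed. We take $\mathcal S_t=\{\pm re_i:i\text{ is active in round }t\}$.

**Proposition 4** *Let $\theta_t\in\mathcal C$ and $g_{s,t}\in\mathcal G$ be chosen adaptively, and let $u_t(a)=\langle g_t,\theta_t-a\rangle/\Lambda$. Then the ideal run satisfies (8). Both $\mathbb E|\mathcal S_K|$ and the expected number of probes of the second bank are $\tilde O(K+K\eta(N+1))$.*

*Proof.* Since $\mathcal S_t$ is symmetric, $\langle g_t,\theta_t\rangle/\Lambda$ is the mean of $u_t$ over $\mathcal S_t$. By (4) it is at most $2\beta_t$. Also $\|z_t-rg_t/\Lambda\|_\infty\le\eta$. Therefore

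$$u_t(\pm re_i)\le2\beta_t\mp z_t(i)+\eta. \tag{11}$$

At the start of the last round in which $i$ is inactive, its estimate in the second bank is still zero. By (3), that counter has magnitude at most $1/2$. The next increment has magnitude at most $rB/\Lambda\le1/2$. So the sum of $z_t(i)$ over the inactive rounds has magnitude at most 1.

By (11), the inactive rounds contribute at most $1+2\sum_t\beta_t+K\eta$ to $\sum_tu_t(\pm re_i)$. The active rounds are bounded by (5). Adding the two gives (8).

Fact 1 gives $\|z_t\|_1\le\eta(N+1)$, so Proposition 2 bounds the probes and the ordinary refreshes of the second bank. Activation by a free refresh requires $\sum_t|z_t(i)|>1/2$, which holds for at most $2K\eta(N+1)$ coordinates. **Q.E.D.**

**Theorem 2** *Under Assumptions 1 and 2, on any connected network, the agents can find a common $\varepsilon$-solution of (1) with probability at least $2/3$, at cost*

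$$\tilde O\Big(N\Big(\frac{\varepsilon}{24r}\Big)+\frac{Br+Lr^2}{\varepsilon}\Big). \tag{12}$$

*Proof.* If $N=n$, apply Theorem 1. Otherwise, $K\eta=O(\log 2n)$ in every epoch. Proposition 4 then supplies both properties used in the proof of Theorem 1, with $\bar M=\tilde O(N+\kappa)$. The cost of the second bank is of the same order. **Q.E.D.**

### 3.2. High Accuracy for Sparse Solutions

**Assumption 3** *Problem (1) has a $k$-sparse minimizer $\theta^\star$, where $k\ge1$, and $F(\theta)-F^\star\ge\frac\mu2\|\theta-\theta^\star\|_\infty^2$ on $\mathcal C$ for some $0<\mu\le L$.*

The growth condition follows from strong convexity. For the LASSO with $\|\theta^\star\|_1=r$, it also follows from the usual restricted eigenvalue condition on the pooled data.

**Corollary 1** *Under Assumptions 1–3, for $\varepsilon\le Lr^2$, an $\varepsilon$-solution can be found with probability at least $2/3$ at cost $\tilde O(n+k^2L/\mu)$.*

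*Proof.* Suppose that the agents know $\theta\in\mathcal C$ with error at most $h$, where $h\ge\varepsilon$. Initially $\theta=0$ and $h=Br$. We show how to halve $h$.

Let $\bar\theta$ be the soft thresholding of $\theta$ at level $d=\sqrt{2h/\mu}$. Since $\|\theta-\theta^\star\|_\infty\le d$, each $\bar\theta_i$ lies between $0$ and $\theta_i^\star$, and within $2d$ of $\theta^\star_i$. With $R=2kd$, this gives

$$\|\theta^\star-\bar\theta\|_1=\|\theta^\star\|_1-\|\bar\theta\|_1\le r':=\min\{R,\ r-\|\bar\theta\|_1\}.$$

The $\ell_1$-ball of radius $r'$ around $\bar\theta$ thus contains $\theta^\star$ and lies in $\mathcal C$.

With $n$ probes, obtain $\hat g$ such that $\|\hat g-\nabla F(\bar\theta)\|_\infty\le LR$. Then $\|\hat g-\nabla F\|_\infty\le2LR$ throughout this ball. Let the vertex $a_0$ minimize $\langle\hat g,\cdot\rangle$, and discard each vertex $a$ with $\langle\hat g,a-a_0\rangle>4LR^2$.

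A discarded vertex satisfies $\langle\nabla F(\theta^\star),a-a_0\rangle>0$. As $\theta^\star$ minimizes $\langle\nabla F(\theta^\star),\cdot\rangle$ on the ball, it lies in the hull of the remaining vertices. On this hull (7) holds with $\Lambda'=8LR^2=64k^2Lh/\mu$. The shares are polynomially bounded because $B/(LR)\le\kappa$.

Theorem 1 with accuracy $h/4$ now costs $\tilde O(n+k^2L/\mu)$. Run it $O(\log2\kappa)$ times, probe $F(\cdot)-F(0)$ at the outputs to within $h/8$, and keep the best. Its error is at most $h/2$, except with probability $1/(10\kappa)$. At most $\lceil\log_2\kappa\rceil$ such stages are needed. **Q.E.D.**

Thus, as long as $k^2L/\mu\le n$, conditioning affects the communication only through logarithms.

## 4. SADDLE-POINT PROBLEMS

Let $F=\frac1T\sum_sf_s$ now be a convex-concave function of $x=(\theta,\phi)\in\mathcal C\times\mathcal C$. We index the two blocks by $b\in\{1,2\}$ and write $G=(G^1,G^2)=(\nabla_\theta F,-\nabla_\phi F)$. The goal is a point with small duality gap

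$$\operatorname{Gap}(\theta,\phi):=\max_{\phi'\in\mathcal C}F(\theta,\phi')-\min_{\theta'\in\mathcal C}F(\theta',\phi).$$

This covers nonsmooth problems such as minimizing the $\ell_\infty$-norm of a shared affine map, as in the Dantzig selector.

**Assumption 4** *Both partial gradients of every $f_s$ lie in $\mathcal G$, and $\|G(x)-G(x')\|_\infty\le L\|x-x'\|_1$.*

We keep the notation (2) and set $u^b(x,a):=\langle G^b(x),x^b-a\rangle/\Lambda$. There is no longer a decreasing objective that bounds the positive gaps. We make them small by solving a sampled game instead.

**Proposition 5** *Let $\pi^1,\pi^2$ be known distributions on $\{\pm re_i\}$, and let $p\ge4$. With $\tilde O(p^{3/2})$ probes, the agents can compute a random $x\in\mathcal C\times\mathcal C$ such that*

$$\mathbb E\sum_a\pi^b(a)\,u^b(x,a)^+\le26/\sqrt p,\qquad b=1,2.$$

*Proof.* Draw $p$ independent atoms $a^b_1,\dots,a^b_p$ from each $\pi^b$. For a pair $y=(y^1,y^2)$ of probability vectors, define

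$$x(y)^b=\sum_jy^b_ja^b_j,\qquad\Gamma(y)^b_j=\langle G^b(x(y)),a^b_j\rangle/\Lambda,\qquad H(y)=\Gamma(y)+\sqrt p\,y.$$

The map $\Gamma$ is monotone because $G$ is, and $\|\Gamma(y)-\Gamma(y')\|_\infty\le\|y-y'\|_1/4$. For each atom $a$, the map $y\mapsto u^b(x(y),a)$ is 1-Lipschitz in $\ell_1$, since $2Lr^2+Br\le\Lambda$. As $H$ is continuous and $\sqrt p$-strongly monotone, there is a unique pair $w$ with $\langle H(w),w-y\rangle\le0$ for all $y$.

*Stability.* Append an independent atom $a\sim\pi^b$ to block $b$, and pad $w$ with a zero. Let $w'$ solve the enlarged problem, with the same coefficient $\sqrt p$. Let $\omega$ be the weight that $w'$ gives to the new index. By uniqueness and exchangeability, $\mathbb E\omega=1/(p+1)$. Put $d=\|w-w'\|_2$ and

$$\nu(y):=\langle H(y)^b,y^b-e_{p+1}\rangle=u^b(x(y),a)+\sqrt p\,\big(\|y^b\|_2^2-y^b_{p+1}\big).$$

Then $\nu(w)\ge u^b(x(w),a)$ and $\nu(w')\le0$.

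Expand each block of $w'$ as a convex combination of vertices. Every old vertex contributes a nonpositive term to $\langle H(w),w-w'\rangle$, so this inner product is at most $\omega\nu(w)$. Together with $\langle H(w'),w'-w\rangle\le0$, strong monotonicity gives

$$\sqrt p\,d^2\le\omega\,\nu(w).$$

On the other hand,

$$\nu(w)\le\nu(w)-\nu(w')\le\|w-w'\|_1+3\sqrt p\,d\le5\sqrt p\,d.$$

These two inequalities imply $\nu(w)^+\le25\sqrt p\,\omega$. Hence $\mathbb E\,u^b(x(w),a)^+\le25/\sqrt p$.

*Computation.* It remains to approximate $w$ to within $1/\sqrt p$ in $\ell_1$. In the Euclidean norm, $H$ has Lipschitz constant at most $p/2+\sqrt p\le p$. Let $\Pi$ be the projection onto the pair of simplices, and take extragradient steps

$$\bar y=\Pi\big(y-H(y)/(2p)\big),\qquad y_+=\Pi\big(y-H(\bar y)/(2p)\big).$$

The standard extragradient inequality (see [21]) reads

$$\|y_+-w\|_2^2\le\|y-w\|_2^2-\tfrac34\|y-\bar y\|_2^2-\tfrac1p\langle H(\bar y),\bar y-w\rangle.$$

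The inner product is at least $\sqrt p\,\|\bar y-w\|_2^2$, so the right side is at most $(1-\frac1{2\sqrt p})\|y-w\|_2^2$. Probing each entry of $H$ to within $p^{-3}$ moves $y_+$ by at most $p^{-3}$. These errors accumulate to at most $4p^{-5/2}$ in $\ell_2$, which is below $3/(4\sqrt p)$ in $\ell_1$. Thus $O(\sqrt p\log p)$ steps of $4p$ probes each suffice. **Q.E.D.**

**Theorem 3** *Under Assumption 4, on any connected network, the agents can find a common $x$ with $\operatorname{Gap}(x)\le\varepsilon$ with probability at least $2/3$, at cost $\tilde O\big(N(\varepsilon/(24r))+\kappa^4\big)$.*

*Proof.* Take $K=\lceil48\kappa\log_2(4n)\rceil$ and $p=\lceil(10^4\kappa)^2\rceil$. For each block, maintain the counters and active sets of Section 3.1. In round $t$, obtain $x_t$ by applying Proposition 5 to the two distributions (4). Then update the counters of block $b$ using $u^b(x_t,\cdot)$ and the local shares of $G^b(x_t)$.

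Let $\bar x$ be the average of the $x_t$. Convexity, concavity and (8) give

$$\frac{\mathbb E\operatorname{Gap}(\bar x)}\Lambda\le\frac1K\sum_b\mathbb E\max_a\sum_tu^b(x_t,a)\le\frac{2\log_2(4n)}K+2\eta+\frac{16\cdot26}{\sqrt p}\le\frac1{6\kappa}.$$

In each block, $\beta_t$ has conditional mean at most $26/\sqrt p$ given the past. Therefore

$$\mathbb E\sum_t|\mathcal S_t|\beta_t\le\frac{26K}{\sqrt p}\,\mathbb E|\mathcal S_K|=\tilde O(N+\kappa).$$

By Propositions 3 and 4, the counters cost $\tilde O(N+\kappa)$. The sampled games cost $\tilde O(Kp^{3/2})=\tilde O(\kappa^4)$. **Q.E.D.**

**Corollary 2** *Suppose that agent $s$ holds $A_s\in[-1,1]^{n\times n}$. An $\varepsilon$-equilibrium of the zero-sum game $A=\frac1T\sum_sA_s$ can be found with probability at least $2/3$ at cost $\tilde O(n+\varepsilon^{-4})$.*

*Proof.* Apply Theorem 3 with $r=L=1$, $\mathcal G=[-2,2]^n$ and

$$f_s(\theta,\phi)=\phi^\top A_s\theta+(1-\mathbf 1^\top\theta)-(1-\mathbf 1^\top\phi).$$

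Given the output $(\theta,\phi)$, choose probability vectors $\theta'\ge\theta$ and $\phi'\ge\phi$ entrywise. Then $\|\theta'-\theta\|_1=1-\mathbf 1^\top\theta$, and likewise for $\phi$. For all probability vectors $y,y'$, it follows that $y^\top A\theta'\le F(\theta,y)$ and $\phi'^\top Ay'\ge F(y',\phi)$. So the duality gap of $(\theta',\phi')$ in the game is at most $\operatorname{Gap}(\theta,\phi)$. **Q.E.D.**

## 5. LOWER BOUND

This section shows that the first term of (12) is already needed for linear losses, that is, for one approximate FW step. We use the standard bound for set disjointness [22]. Two parties holding $X,Y\subseteq\{1,\dots,m\}$ need $\Omega(m)$ bits to decide whether $X\cap Y=\emptyset$ with probability $2/3$, even with public coins.

**Theorem 4** *Split the agents into two groups, the smaller of size $\alpha T\ge1$, and let $m=N(3\varepsilon/(\alpha r))\ge1$. Consider any randomized protocol in which a designated agent outputs an $\varepsilon$-solution with probability at least $2/3$, for all linear losses satisfying Assumption 2. In the worst case, it sends $\Omega(m)-O(\log2m)$ bits between the groups.*

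*Proof.* Each party simulates one group. The first gives $\alpha T$ of its agents the loss $-\frac{3\varepsilon}{\alpha r}\langle\mathbf 1_X,\theta\rangle$, and the second does the same with $Y$. All other losses are zero. The gradients lie in $\mathcal G$, and

$$F(\theta)=-\frac{3\varepsilon}r\langle\mathbf 1_X+\mathbf 1_Y,\theta\rangle.$$

If the sets intersect, then $F^\star=-6\varepsilon$, and every $\varepsilon$-solution satisfies

$$\frac{5r}3\le\langle\mathbf 1_X+\mathbf 1_Y,\theta\rangle\le r+\sum_{i\in X\cap Y}|\theta_i|.$$

If the output is feasible, the party holding it picks index $i$ with probability $|\theta_i|/r$, and no index with the remaining probability. The parties check whether $i\in X\cap Y$ using $O(\log2m)$ bits. This finds a common element with probability at least $4/9$ when one exists, and never reports a false one. Two repetitions decide disjointness with probability at least $56/81>2/3$. **Q.E.D.**

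Averaging the vectors $Be_i\in\mathcal G$ shows that $N(\tau)\ge\min\{n,\lfloor B/\tau\rfloor\}$. Hence the first term of (12) dominates when $Lr=O(B)$ and $Br/n\le\varepsilon\le Br$. A path with $T\ge2$ agents has an edge with $\alpha\ge1/3$. In this range, Theorem 2 is therefore optimal for every $\mathcal G$, up to logarithms and a constant factor in $\varepsilon$. For $\ell_q$-balls this reads as follows.

**Corollary 3** *Fix $q\in[1,\infty]$, let $\mathcal G$ be the $\ell_q$-ball of radius $B$, and suppose that $Lr=O(B)$. Let $Br/n\le\varepsilon\le cBr$, where $c$ is a small absolute constant. On a path of $T\ge2$ agents, the optimal cost of solving (1) is $\min\{n,(Br/\varepsilon)^q\}$, up to factors polylogarithmic in $nT$.*

For $q=\infty$ and $\varepsilon\le Br/(3T)$, Theorem 4 gives $\Omega(n)$ bits across every cut. If also $\kappa\le n$, Theorem 1 is optimal up to logarithms on every edge of every tree, including the star network of [1].

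## 6. CONCLUSIONS

In high dimension, smooth convex optimization over the $\ell_1$-ball has the same communication complexity as linear optimization, up to logarithmic factors and a constant factor in the accuracy. The dimension and the number of iterations contribute additively. This remains true for sparse solutions at high accuracy and for saddle-point problems.

Our lower bound does not determine the complexity when the additive terms $\kappa$, $k^2L/\mu$ or $\kappa^4$ dominate, and the last two are unlikely to be optimal. Track-FW also makes $\tilde O(\kappa)$ sequential iterations, against $\tilde O(\sqrt\kappa)$ for accelerated methods. Whether the optimal number of bits can be reached with fewer rounds is open.
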